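# HOW FAST CAN A MULTIVARIATE LINK FUNCTION BE LEARNED FROM ONE LATENT CURVE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the nonlinear structured latent factor model for functional data, a link function of $d$ factors is observed only along one latent curve. Wang, Zhang and Shi established posterior consistency for the link and left its convergence rate open. We determine this rate for $d\ge2$, up to logarithmic factors in the exponent. The factors are independent squared exponential Gaussian processes, the link lies in the unit ball of the Hilbert space of its squared exponential prior, and the error is integrated over a fixed cube. The data are $N$ noisy equispaced observations on a window of length $1\le T\le N^{o(1)}$. Given the factor scores, and with probability tending to one, the minimax risk and the posterior contraction rate are both
$$\exp\{-R^{1/(d-1)+o(1)}\}+N^{-1/2+o(1)},\qquad R=T+(\log\log N)^{3/2}.$$
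An arbitrarily short arc therefore determines the whole link, but for $d\ge3$ the error on a fixed window decays more slowly than every power of $1/\log N$. Polynomial rates begin at $T=(\log N)^{d-1+o(1)}$. The lower bound comes from constructing a link that almost vanishes along the observed curve.

*Key words and phrases:* Analytic continuation; Gaussian process prior; Minimax lower bound; Nonlinear structured latent factor model; Posterior contraction.

## 1. Introduction

Structured latent factor models explain many manifest variables by a few factors, with each variable depending on a prescribed subset of them (Chen et al., 2020). Wang, Zhang and Shi, cited below as WZS, extended these models to functional data. Their factors are Gaussian process (GP) curves, and each manifest variable depends on its factors through an unknown multivariate link with a GP prior. Their Theorem 3 gives posterior consistency of the link in $L^1$ distance with respect to Lebesgue measure on the latent space. Their discussion lists convergence rates as an open question.

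Functional data make this question unusual. If a variable loads on $d\ge2$ factors, as happens in the simulations and the gait study of WZS, all inputs to its link lie on a curve of Lebesgue measure zero. Denser sampling adds points to the same curve. An integrated error is thus entirely an extrapolation error.

The standard theory of GP regression assumes that the design fills the domain, or measures the error where the design lies (Choi and Schervish, 2007; van der Vaart and van Zanten, 2011; Yang and Dunson, 2016). Vazquez and Bect (2009) showed that noiseless kriging with the squared exponential kernel is mean-square consistent everywhere once the closure of the design has interior points. That condition fails for an arc. Demanet and Townsend (2019) obtained optimal rates for extrapolating analytic functions of one variable, and Trefethen (2020) quantified the loss of accuracy along a strip. We use the latter mechanism. Coman and Poletsky (2003) compared the size of a polynomial on a bidisc with its size on the exponential curve, in terms of its degree. None of these results gives a rate for recovering an infinite-dimensional class from a noisy random arc, and we know of no earlier result that does.

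This paper makes three contributions for the squared exponential model with fixed hyperparameters. Firstly, we construct a link that is at most $1/N$ along the observed curve and has size at least $\exp\{-R^{1/(d-1)+o(1)}\}$ away from it, where $R=T+(\log\log N)^{3/2}$. It limits every estimator, even one that knows the factors. Secondly, we prove a stability inequality with the same exponent. Thirdly, we show that the GP posterior, given the factor scores, attains the resulting rate, and we locate the recording length at which this rate becomes nearly parametric.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. The Supplementary Materials that follow contain all proofs.

## 2. Model and Methodology

### 2.1 A link function observed along a latent curve

Fix a manifest variable that loads on $d\ge2$ factors, and collect these factors in $x(t)=(x_1(t),\ldots,x_d(t))$. Model (2.2) of WZS, with equispaced times, reads
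$$Y_i=f(x(t_i))+\varepsilon_i,\qquad t_i=iT/N,\quad i=1,\ldots,N.\tag{2.1}$$
The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $x$. The curves $x_k$ are independent centered GPs with
$$\operatorname{Cov}(x_k(t),x_k(t'))=v_k\exp\{-w_k(t-t')^2/2\},\qquad v_k,w_k>0.$$
The window length $T=T_N$ may be fixed or growing, subject to
$$T\ge1,\qquad \log T=o(\log N).\tag{2.2}$$
A fixed window shorter than one is covered by changing the unit of time.

### 2.2 Prior and loss

The prior $\Pi$ for $f$ is the centered GP with kernel $\mathcal K(u,u')=e^{-|u-u'|^2/2}$. Other fixed amplitudes and length scales reduce to this case by rescaling $Y$ and the $x_k$. Let $\mathbb H$ be the reproducing kernel Hilbert space of $\mathcal K$, and let $\mathbb B$ be its unit ball.

Fix a closed cube $\mathcal U\subset\mathbb R^d$ and write
$$\|g\|_1=\int_{\mathcal U}|g(u)|\,du,\qquad \|g\|_N^2=\frac1N\sum_{i=1}^Ng(x(t_i))^2 .$$
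The minimax risk given the latent curve is
$$\mathcal M_N=\inf_{\widehat f}\ \sup_{f^*\in\mathbb B}\mathrm E_{f^*}\big(\|\widehat f-f^*\|_1\mid x\big),$$
where $\widehat f$ may use both $Y=(Y_1,\ldots,Y_N)$ and $x$.

**Remark 1.** Revealing the factors can only help. Given the factors, manifest variables with separately specified links carry no information about $f$. Our lower bounds on estimation therefore also hold with unknown factors and any number of such variables. Theorem 3 of WZS rests on assumptions stated in their supplement, which we have not consulted. Our proofs use neither that theorem nor those assumptions.

## 3. Asymptotic Properties

Throughout this section, $d\ge2$ and (2.2) holds. Define the *effective recording length*
$$R=T+(\log\log N)^{3/2}.$$
The positive constants $c,C$ depend only on $d,\mathcal U,\sigma$ and the $v_k,w_k$. In Theorems 1–3, "with probability tending to one" refers to the latent curve. Theorem 1 is the main construction, and Theorem 2 shows that its exponent cannot be improved.

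**Theorem 1.** *With probability tending to one, there is a function $g\in\mathbb B$ such that*
$$\sup_{0\le t\le T}|g(x(t))|\le N^{-1},\qquad \|g\|_1\ge\exp\{-CR^{1/(d-1)}\log^4R\}.$$

**Theorem 2.** *Fix $\gamma>0$. With probability tending to one, every $g\in\mathbb B$ satisfies*
$$\sup_{\mathcal U}|g|\le\exp\{-cR^{1/(d-1)}/\log R\}+N^{\gamma}\big(\|g\|_N+N^{-1}\big).$$

For the statistical consequences, fix $\gamma>0$ and put
$$\underline\epsilon_N=e^{-CR^{1/(d-1)}\log^4R}+N^{-1/2-\gamma},\qquad
\overline\epsilon_N=e^{-cR^{1/(d-1)}/\log R}+N^{-1/2+\gamma}.$$

**Theorem 3.** *For suitable $c,C$, the following statements hold on events of probability tending to one, with convergence uniform over those events.*

*(i) We have $\underline\epsilon_N\le\mathcal M_N\le\overline\epsilon_N$. The posterior mean attains the upper bound.*

*(ii) The posterior contracts at rate $\overline\epsilon_N$:*
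$$\sup_{f^*\in\mathbb B}\mathrm E_{f^*}\big[\Pi(\|f-f^*\|_1>\overline\epsilon_N\mid Y,x)\mid x\big]\to0.$$
*The expectation also tends to zero when $f^*$ is drawn from $\Pi$, independently of $x$ and the errors.*

*(iii) Uniformly over all data $Y$ and all centers $f^*\in L^1(\mathcal U)$,*
$$\Pi(\|f-f^*\|_1\le\underline\epsilon_N\mid Y,x)\to0.$$

**Corollary 1.** *(i) If $T$ is fixed, then*
$$\mathcal M_N=\exp\Big\{-(\log\log N)^{\frac{3}{2(d-1)}+o_p(1)}\Big\}.$$
*(ii) If $T=(\log N)^\theta$, then*
$$\mathcal M_N=\begin{cases}\exp\{-(\log N)^{\theta/(d-1)+o_p(1)}\},&0<\theta<d-1,\\ N^{-1/2+o_p(1)},&\theta>d-1.\end{cases}$$

On a fixed window, the factor scores need not be known exactly.

**Corollary 2.** *Let $T$ be fixed and $f^*\in\mathbb B$. Suppose that estimated scores $\widehat x(t_i)$ have root mean squared error $O_p(N^{-\kappa})$ for some $\kappa>0$. Let $\widetilde f$ minimize $\sum_i\{Y_i-f(\widehat x(t_i))\}^2$ over $\mathbb B$. Then, with probability tending to one,*
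$$\sup_{\mathcal U}|\widetilde f-f^*|\le\exp\{-cR^{1/(d-1)}/\log R\}.$$

**Remark 2.** The function in Theorem 1 depends on the latent curve. Theorem 3(iii) shows that the difficulty persists without this dependence. If $f^*$ is drawn from $\Pi$ independently of $x$, every estimator has error above $\underline\epsilon_N$ with probability tending to one.

**Remark 3.** The two exponents have simple interpretations. The function $t\mapsto f(x(t))$ can grow doubly exponentially in $(\operatorname{Im}t)^2$. At precision $1/N$, it can be continued only within a strip of width about $(\log\log N)^{1/2}$. Each step of one width along the strip loses a fixed fraction of the correct digits, so about $\log\log N$ steps are possible. This adds $(\log\log N)^{3/2}$ to the record. A curve of length $R$ then leaves gaps of width about $R^{-1/(d-1)}$, which resolves polynomials of degree about $R^{1/(d-1)}$. Theorem 1 says that no other use of analyticity does substantially better.

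## 4. Discussion

For learning a multivariate link, recording longer is far more useful than sampling more densely. A window whose length is a sufficiently high power of $\log N$ gives a nearly parametric rate. On a fixed window, the gain from additional observations is governed by $\log\log N$, which hardly changes over feasible sample sizes.

The minimax lower bound applies to every class containing $\mathbb B$, including Hölder balls of sufficiently large radius. The upper bound relies on analyticity. Over a Hölder ball and a fixed window, a smooth bump supported off the curve already prevents consistency.

Several questions remain. We have not found the exact power of $\log R$ in the exponent. We have also kept the hyperparameters fixed, and Corollary 2 assumes accurate factor scores without constructing them.

## Supplementary Materials

### S1. Preliminaries

Put $L=\log N$ and $\ell=\log L$. All inequalities are asserted for sufficiently large $N$. We write $z=s+\mathrm iy$ for complex time and $\mathbb D_\varrho=\{\zeta\in\mathbb C:|\zeta|<\varrho\}$.

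*The link space.* Let $\mathcal F_d$ be the Fock space of entire functions $F=\sum_\alpha a_\alpha u^\alpha$ with
$$\|F\|^2=\sum_\alpha|a_\alpha|^2\alpha!=\pi^{-d}\int_{\mathbb C^d}|F(u)|^2e^{-|u|^2}du<\infty.$$
The map $F\mapsto e^{-|u|^2/2}F(u)$, $u\in\mathbb R^d$, is an isometry from the elements with real coefficients onto $\mathbb H$ (Steinwart et al., 2006). Let $F_m$ be the Taylor polynomial of degree $m\ge1$. By the Cauchy–Schwarz inequality,
$$|F(u)|\le\|F\|e^{|u|^2/2},\qquad |F(u)-F_m(u)|\le\|F\|e^{Cm}m^{-m/2},\tag{S.1}$$
where the second bound holds on any fixed bounded subset of $\mathbb C^d$.

Each $g\in\mathbb B$ therefore has an entire extension with $|g(u)|\le e^{|\operatorname{Im}u|^2}$. On $\mathbb R^d$ we have $|g|\le1$, and the derivatives of each order are bounded uniformly over $\mathbb B$. Also $g$ is 1-Lipschitz, since $\|\mathcal K(\cdot,u)-\mathcal K(\cdot,u')\|_{\mathbb H}\le|u-u'|$.

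*The latent curves.* With independent standard normal $\xi_{km}$, we may write
$$x_k(z)=\sqrt{v_k}\,e^{-w_kz^2/2}\sum_{m\ge0}\xi_{km}\frac{(\sqrt{w_k}z)^m}{\sqrt{m!}}.$$
This function is almost surely entire, with $\mathrm E|x_k(z)|^2=v_ke^{2w_ky^2}$ and $\mathrm E\,x_k(z)^2=v_k$. Its complexified Cameron–Martin space $\mathbb K_k$ consists of the functions $\sqrt{v_k}e^{-w_kz^2/2}G(\sqrt{w_k}z)$ with $G\in\mathcal F_1$, normed by $\|G\|$. By stationarity, real translations preserve this norm.

For any fixed $A$, with probability tending to one,
$$|x_k^{(j)}(z)|\le C_jR^{3+j}e^{w_ky^2}\qquad(|z|\le AR,\ j\ge0,\ k\le d),\tag{S.2}$$
with $C_0=1$. To see this, note that the weight $e^{w_ky^2}$ changes by a bounded factor on discs of radius $1/R$ in this region. The submean inequality on such discs gives
$$\mathrm E\sup_{|z|\le AR+1}|x_k(z)|^2e^{-2w_ky^2}=O(R^4).$$
Markov's inequality and Cauchy's estimates now give (S.2).

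For $|y|\ge1$, the real and imaginary parts of $e^{-w_ky^2}x_k(z)$ are independent, with variances in $[c,C]$. Their joint density is thus at most $Ce^{-c|\cdot|^2}$. Integrating over a disc gives, for all $\mu\in\mathbb C$ and $0<\eta\le1/2$,
$$\mathrm P\{|x_k(z)+\mu|\le\eta(e^{w_ky^2}+|\mu|)\}\le C\eta^2\qquad(|y|\ge1).\tag{S.3}$$

*Relations among holomorphic functions.* The next lemma is a holomorphic analogue of Siegel's lemma in the determinant form of Bombieri and Vaaler (1983). It uses the factorization theorem of Wiener and Masani (1957): a continuous positive definite matrix function on a circle equals $G^*G$ almost everywhere, where $G$ and $G^{-1}$ are bounded and holomorphic in the disc.

Let $\Omega$ be an open rectangle. Let $\chi$ and a row vector $\omega=(\omega_1,\ldots,\omega_q)$ be holomorphic near $\overline\Omega$. Call a holomorphic map $\varphi:\mathbb D_{\varrho'}\to\mathbb C^q$ a *relation* if
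$$\omega(z)\varphi(\chi(z))=0\quad\text{whenever } z\in\Omega\text{ and }|\chi(z)|<\varrho'.$$

**Lemma 1.** *Suppose that $|\chi|>\varrho$ on $\partial\Omega$ and $|\omega|\le M$ on $\Omega$. Suppose that $\chi$ has exactly $n<q$ zeros $z_1,\ldots,z_n$ in $\Omega$, all simple, and that $D\ne0$ is an $n\times n$ minor of $(\omega_j(z_i))$. Put $\Delta=M^n/|D|$, with $\Delta=1$ if $n=0$. There is a holomorphic $q\times(q-n)$ matrix $\Theta$ on $\mathbb D_\varrho$ with the following properties.*

*(a) Its operator norm is at most one, and $\det\{\Theta(0)^*\Theta(0)\}^{1/2}\ge1/\Delta$.*

*(b) For $\varrho'\le\varrho$, the relations on $\mathbb D_{\varrho'}$ are exactly the maps $\Theta\psi$ with $\psi$ holomorphic.*

*(c) If $|\Theta\psi|\le M'$ on $\mathbb D_{\varrho'}$, then $|\psi|\le M'\Delta^3$ on $\mathbb D_{\varrho'/2}$.*

*Proof.* By Rouché's theorem, for $\zeta$ in a neighborhood of $\overline{\mathbb D}_\varrho$ the equation $\chi=\zeta$ has $n$ roots $z_i(\zeta)$ in $\Omega$. If $n=0$, take $\Theta=I$.

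Otherwise, the polynomial $W_\zeta(z)=\prod_i(z-z_i(\zeta))$ has coefficients holomorphic in $\zeta$, because the power sums of its roots are contour integrals. Define the holomorphic $n\times q$ matrix
$$A_{lj}(\zeta)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{z^l\omega_j(z)}{W_\zeta(z)}\,dz,\qquad 0\le l<n.$$
Let $E=(\omega_j(z_i(\zeta)))$, and let $V=(z_i(\zeta)^l)$ be the Vandermonde matrix. The discriminant $(\det V)^2$ is holomorphic and nonzero at $0$. Off its finitely many zeros in $\overline{\mathbb D}_\varrho$, the residue theorem gives
$$A=V\operatorname{diag}\{1/W_\zeta'(z_i(\zeta))\}E,\qquad \det AA^*=|\det V|^{-2}\det EE^*.$$
By continuity, $\varphi$ is a relation exactly when $A\varphi\equiv0$.

The functions holomorphic near $\overline{\mathbb D}_\varrho$ form a principal ideal domain, since each nonzero element is a polynomial times a unit. Hence $AU=(A_1,0)$ for some $U$ invertible over this ring, where $A_1$ is square and $\det A_1(0)\ne0$. Let $B$ consist of the last $q-n$ columns of $U$, and $Z$ of the first $n$ rows of $U^{-1}$. Then $A=A_1Z$, and the relations are the maps $B\psi$ with $\psi$ holomorphic.

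Jacobi's complementary minor identity for $U^*U$ gives $\det B^*B=|\det U|^2\det ZZ^*$. Thus
$$\tfrac12\log\det B^*B=\log|\det U|-\log|\det A_1|-\log|\det V|+\tfrac12\log\det EE^*.$$
For each term on the right, take its mean over $|\zeta|=\varrho$ minus its value at $0$. By Jensen's formula, the first term contributes zero and the next two contribute at most zero. The last contributes at most $\log\Delta$, by Hadamard's inequality on the circle and the Cauchy–Binet formula at $0$.

Factor $B^*B=G^*G$ on the circle and set $\Theta=BG^{-1}$. Then (b) holds. Since $\Theta^*\Theta=I$ almost everywhere on the circle, $\|\Theta\|\le1$ inside. The bounded harmonic function $\log|\det G|$ has value at $0$ equal to the circular mean of $\frac12\log\det B^*B$. This proves (a).

Finally, $\phi=\frac12\log\det\Theta^*\Theta$ is nonpositive. It is subharmonic, being the logarithm of the norm of the vector of maximal minors. All singular values of $\Theta$ are at most one, so the smallest is at least $e^\phi$. Therefore $\log|\psi|\le\log M'-\phi$. Every circular mean of $-\phi$ about $0$ is at most $-\phi(0)\le\log\Delta$. Apply the Poisson inequality to $\log|\psi|$ on circles with radii increasing to $\varrho'$. At a point of $\mathbb D_{\varrho'/2}$, the Poisson kernel is eventually at most $3$, which gives (c). ∎

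### S2. Proof of Theorem 1

If $T>L^{d-1}$, the function $g(u)=N^{-1}e^{-|u|^2/2}$ suffices. Assume from now on that $T\le L^{d-1}$. Write $x_-=(x_2,\ldots,x_d)$ and $u_-=(u_2,\ldots,u_d)$.

We first modify $x_1$, almost invisibly on $[0,T]$, so that the complexified curve becomes a finite cover of a large disc. About $R$ of its sheets come from complex times near the real axis. We find an equation of low degree for these sheets, extend it to the other sheets, and then extend it to the large disc.

**Step 1: modifying the first factor.** Put $\rho=R^{35}$, $r=L\rho$ and $w_*=\min(w_1,w_2)$. Define $0<y_0<H$ by
$$e^{w_*y_0^2}=\rho^2,\qquad e^{w_*H^2}=r^2.$$
Then $\log r\le C\ell\le CR^{2/3}$, $y_0\asymp\sqrt{\log R}$ and $H\le C\sqrt\ell$. Set
$$S_1=T+5H\log(8r),\qquad S=S_1+2\log r+w_1H^2 .$$
In particular, $S\le T+C\ell^{3/2}\le CR$.

On the strip $|y|\le5H$, define
$$\beta(z)=\frac{2}{1+e^{-T/(5H)}\cosh\{z/(5H)\}},\qquad b(z)=e^{-S_1}\cosh(z)\,e^{-r\beta(z)}.$$
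There $\operatorname{Re}\cosh\{z/(5H)\}\ge\frac14e^{|s|/(5H)}$. Hence $\beta$ is holomorphic with positive real part, and $r|\beta|\le1$ when $|s|\ge S_1$. Also $\beta\ge1$ on $[0,T]$. It follows that $b$ is real on the real axis and
$$|b|\le e^{-r}\ \text{on }[0,T],\qquad |b(z)|\le e^{|s|-S_1},\qquad |b(z)|\ge\tfrac19e^{|s|-S_1}\ \text{if }|s|\ge S_1.\tag{S.4}$$

Put $\widetilde x=x_1+b$ and $\Sigma(z)=e^{w_1y^2}+e^{|s|-S_1}$. By (S.4), $\Sigma\le9(e^{w_1y^2}+|b|)$. Define the rectangles
$$\Omega_0=\{|s|<S,\ |y|<y_0\}\subset\Omega=\{|s|<S,\ |y|<H\}.$$
We work on the event (S.2), with $A$ large enough to cover $\{|s|\le S+5H,\ |y|\le5H\}$. On this set $|\widetilde x|\le R^3\Sigma$. On $\overline\Omega$, Cauchy's estimate gives $|\widetilde x'|\le R^5\Sigma$ and $|x_2'|\le R^5e^{w_2y^2}$.

With probability tending to one, for all $|s|\le S$,
$$|\widetilde x(z)|>R^{-7}\Sigma(z)\quad\text{if }|y|\in\{y_0,H\},\tag{S.5}$$
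$$\max\{|\widetilde x(z)|/\Sigma(z),\ |x_2(z)|e^{-w_2y^2}\}>R^{-7}\quad\text{if }y_0\le|y|\le H.\tag{S.6}$$
Indeed, take nets of mesh $R^{-12}$ in these two sets. By the derivative bounds, a violation implies a violation at a net point with $CR^{-7}$ in place of $R^{-7}$. For (S.5) there are at most $CR^{13}$ net points, each with probability at most $CR^{-14}$ by (S.3). For (S.6) there are at most $CR^{26}$ net points, each with probability at most $CR^{-28}$ by (S.3) and independence.

**Step 2: counting and separating the sheets.** The image under $\widetilde x$ of $\{z\in\overline\Omega:|\widetilde x'(z)|\le R^{-2}\}$ is compact and has area at most $CR^{-2}$. Let $\zeta_0$ be the first point outside this image in a fixed dense sequence in the unit disc. Put $\chi=\widetilde x-\zeta_0$. This function depends only on $x_1$, and $|\chi'|>R^{-2}$ at each of its zeros in $\Omega$.

On the vertical sides of $\Omega$, (S.4) and the choice of $S$ give $|\widetilde x|\ge\Sigma/10$ and $\Sigma\ge r^2$. Together with (S.5), this gives $|\chi|\ge R^{-8}\Sigma$ on $\partial\Omega_0\cup\partial\Omega$. Hence
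$$|\chi|>\rho\ \text{ on }\partial\Omega_0,\qquad|\chi|>r\ \text{ on }\partial\Omega.\tag{S.7}$$
Let $z_1,\ldots,z_n$ be the zeros of $\chi$ in $\Omega$, with those in $\Omega_0$ listed first as $z_1,\ldots,z_{n_0}$. Since $|\chi'/\chi|\le R^{13}$ on $\partial\Omega$, the argument principle gives $n\le R^{15}$.

For $|s_0|\le S$, consider the disc of radius $4y_0$ about $s_0+\mathrm iy_0$. The maximum of $|\chi|$ on this disc is at most $R^C$ times its value at the center. Jensen's formula bounds the number of zeros in the concentric disc of radius $3y_0$ by $C\log R$. Therefore
$$\#\{i\le n_0:|\operatorname{Re}z_i-s_0|\le y_0\}\le C\log R,\qquad n_0\le CR\sqrt{\log R}.\tag{S.8}$$

At a zero $z_i$ we have $|b(z_i)|\le1+|x_1(z_i)|$. Thus $\Sigma(z_i)\le r^C$, and $\Sigma(z_i)\le R^C$ if $i\le n_0$. The function $\chi(z)/(z-z_i)$ obeys bounds of the same form on the disc of radius $1/R$ about $z_i$, and its modulus at $z_i$ exceeds $R^{-2}$. Cauchy's estimate shows that, for $i\ne j$,
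$$|z_i-z_j|\ge r^{-C},\qquad\text{and}\qquad|z_i-z_j|\ge R^{-C}\ \text{ if }i\le n_0.\tag{S.9}$$
This step has used only events determined by $x_1$.

**Step 3: two determinants.** Condition on an $x_1$ for which Step 2 holds. The points $z_i$ are then fixed, and $x_-$ retains its Gaussian law.

For $i\ne j$, the function $(z-z_i)\exp\{-w_2(z-\operatorname{Re}z_j)^2/2\}$ has norm at most $CR$ in $\mathbb K_2$. It vanishes at $z_i$ and has modulus at least $|z_j-z_i|$ at $z_j$. Hence $\mathrm E|x_2(z_i)-x_2(z_j)|^2\ge r^{-C}$. Applying the normal density bound to the real or imaginary part gives
$$\mathrm P\{|x_2(z_i)-x_2(z_j)|\le e^{-R}\}\le r^Ce^{-R}.$$
Since $\log r\le CR^{2/3}$, a union bound shows that, with probability tending to one,
$$D=\prod_{i<j\le n}\{x_2(z_j)-x_2(z_i)\}\quad\text{satisfies}\quad|D|\ge e^{-R^{31}}.\tag{S.10}$$

The zeros in $\Omega_0$ require a sharper bound. By (S.8), we can fix an integer $p\asymp(R\sqrt{\log R})^{1/(d-1)}$ with $q_0=(p+1)^{d-1}>2n_0$. Choose distinct $\alpha_1,\ldots,\alpha_{n_0}\in\{0,\ldots,p\}^{d-1}$. For a function $h:\mathbb C\to\mathbb C^{d-1}$, put $D_0(h)=\det(h(z_i)^{\alpha_j})_{i,j\le n_0}$. We claim that, with conditional probability at least $1-1/R$,
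$$|D_0(x_-)|\ge\exp(-Cpn_0\log^3R).\tag{S.11}$$
The determinant is homogeneous of some degree $\mu\le dpn_0$. If $\mu=0$ it equals one, so assume $\mu\ge1$.

Fix $k\ge2$ and $i\le n_0$, and translate time so that $\operatorname{Re}z_i=0$. The function
$$\lambda(z)=e^{-w_k(z^2-z_i^2)/2}\prod_{j\le n_0,\ j\ne i}\Big(1-\frac{z-z_i}{z_j-z_i}\Big)$$
equals one at $z_i$ and zero at the other $z_j$, $j\le n_0$. By (S.8), at most $C\log R$ of these points have $|\operatorname{Re}z_j|\le y_0$, and we bound their factors using (S.9). Grouping the remaining points into intervals of length $y_0$ gives $\sum|z_j-z_i|^{-1}\le C\log^{3/2}R$ over those points. The product is therefore at most
$$\exp(C\log^2R+C|z|\log^{3/2}R).$$
The integral formula for the Fock norm yields $\|\lambda\|_{\mathbb K_k}\le\exp(C\log^3R)$.

As a polynomial in the coordinates of the values $h(z_i)$, the determinant $D_0$ is a sum of distinct monomials with coefficients $\pm1$. Its modulus is thus at least one somewhere on the unit torus. Interpolating those values by the functions $\lambda$ gives $h\in\mathbb K_2\oplus\cdots\oplus\mathbb K_d$ with $|D_0(h)|\ge1$ and $\|h\|\le\exp(C\log^3R)$.

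Write $h=h_1+\mathrm ih_2$ with $h_1,h_2$ real on the real axis. By Bernstein's inequality, a polynomial of degree $\mu$ has modulus at $\mathrm i$ at most $(1+\sqrt2)^\mu$ times its maximum on $[-1,1]$. Hence $|D_0(h_1+\tau h_2)|\ge3^{-\mu}$ for some $\tau\in[-1,1]$. After normalization, we obtain a real unit vector $h_0$ with
$$|D_0(h_0)|\ge\exp(-C\mu\log^3R).$$

Decompose $x_-=\xi h_0+x^\perp$, where $\xi$ is standard normal and independent of $x^\perp$. Given $x^\perp$, the determinant $D_0(x_-)$ is a polynomial in $\xi$ of degree $\mu$ with leading coefficient $D_0(h_0)$. With probability at least $1-1/R$, the variable $\xi$ is at distance at least $1/(\mu R)$ from all its roots. This proves (S.11).

The rest of the proof is deterministic, on the intersection of the events above.

**Step 4: an equation over $\mathbb D_\rho$.** Apply Lemma 1 to $\Omega_0$ with $\varrho=\rho$ and the $q_0$ functions $x_-^\alpha$, $\alpha\in\{0,\ldots,p\}^{d-1}$. Here $M\le R^{Cp}$, so $\log\Delta\le Cpn_0\log^3R$ by (S.11). The matrix $\Theta(0)$ has $q_0-n_0>n_0$ singular values, whose product is at least $1/\Delta$. The largest is therefore at least $\exp(-Cp\log^3R)$.

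Multiply $\Theta$ by a corresponding unit singular vector, and use the resulting relation as the coefficient vector of a polynomial $P(\zeta,u_-)$ in $u_-$. This coefficient vector is holomorphic on $\mathbb D_\rho$ and has norm at most one. Moreover, $P(\chi(z),x_-(z))=0$ for $z\in\Omega_0$ with $|\chi(z)|<\rho$. By Parseval's identity, some $u_*$ on the unit torus of $\mathbb C^{d-1}$ satisfies
$$|P(0,u_*)|\ge\exp(-Cp\log^3R).\tag{S.12}$$

To include the remaining sheets, define for $|\zeta|<\rho$
$$Q(\zeta,u_2)=\prod_{z\in\Omega\setminus\overline\Omega_0:\ \chi(z)=\zeta}\Big(1-\frac{u_2}{x_2(z)}\Big),$$
counting roots with multiplicity. At these roots $|\widetilde x|\le\rho+1<R^{-7}\Sigma$, so (S.6) gives $|x_2(z)|>R^{-7}\rho^2>\rho$. By (S.7), the power sums of the values $x_2(z)$ are differences of contour integrals over $\partial\Omega$ and $\partial\Omega_0$. Thus $Q$ is holomorphic in $\zeta$. Since $n/\rho\to0$, we have $|Q|\le e^{|u_2|}$ everywhere and $\frac12\le|Q|\le2$ for $|u_2|\le1$.

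Write
$$PQ=\sum_{\alpha\in\{0,\ldots,p+n\}^{d-1}}\varphi_\alpha(\zeta)u_-^\alpha.$$
Then $\varphi$ is a relation on $\mathbb D_\rho$ for the larger rectangle $\Omega$ and these monomials in $x_-$. Parseval's identity gives $|\varphi|\le2$. Also $|PQ|\le\sqrt{q_0}\max(1,|u_-|)^{dp}e^{|u_2|}$, so
$$\|(PQ)(\zeta,\cdot)\|_{\mathcal F_{d-1}}\le R^{Cp}\qquad(|\zeta|<\rho).\tag{S.13}$$

**Step 5: extension to $\mathbb D_r$.** Apply Lemma 1 again, now to $\Omega$ with $\varrho=r$ and the monomials just listed. The monomials $1,x_2,\ldots,x_2^{n-1}$ give the minor $D$ of (S.10). Since $p+n\le R^{16}$ and $|x_k|\le r^C$ on $\Omega$, we may take $\log M=R^{17}$. Then $\log\Delta\le2R^{32}$.

For this new matrix $\Theta$, parts (b) and (c) give $\varphi=\Theta\psi$ with $|\psi|\le e^{R^{33}}$ on $\mathbb D_{\rho/2}$. Let $\psi_m$ be the Taylor polynomial of $\psi$ of degree $m=\lceil R^{34}\rceil$, and put $\varphi^\sharp=\Theta\psi_m$. This is a relation on all of $\mathbb D_r$, and $\varphi^\sharp(0)=\varphi(0)$. Cauchy's estimates give
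$$|\varphi^\sharp(\zeta)-\varphi(\zeta)|\le e^{R^{33}}4^{-m}\le e^{-m}\qquad(|\zeta|\le\rho/8),$$
$$|\varphi^\sharp(\zeta)|\le e^{R^{33}}(1+2|\zeta|/\rho)^m\le e^{|\zeta|/2}\qquad(\rho/8\le|\zeta|<r).$$

Regard $\Phi(\zeta)=\sum_\alpha\varphi^\sharp_\alpha(\zeta)u_-^\alpha$ as an element of $\mathcal F_{d-1}$. For these degrees, the Fock norm is at most $e^{R^{17}}$ times the coefficient norm. The last two bounds and (S.13) therefore yield
$$\|\Phi(\zeta)\|\le\Lambda e^{|\zeta|}\quad(|\zeta|<r),\qquad\Lambda=R^{Cp}.\tag{S.14}$$

**Step 6: the link function.** Expand $\Phi(\zeta)=\sum_j\Phi_j\zeta^j$, put $\nu=\lfloor r/2\rfloor$, and define
$$F(u)=\sum_{j\le\nu}\Phi_j(u_-)(u_1-\zeta_0)^j.$$
For $1\le j\le\nu$, Cauchy's estimate on $|\zeta|=j$ and (S.14) give $\|\Phi_j\|\le\Lambda(e/j)^j\le\Lambda e^j/j!$. Also $\|\Phi_0\|\le\Lambda$. Hence $\|F(u_1,\cdot)\|\le\Lambda\exp(e|u_1-\zeta_0|)$. Integrating in $u_1$ gives $\|F\|_{\mathcal F_d}\le C'\Lambda$ for a constant $C'\ge1$.

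Let $\widetilde g(u)=e^{-|u|^2/2}F(u)/(C'\Lambda)$ on $\mathbb R^d$. Its real and imaginary parts belong to $\mathbb B$. We check that they are small on the curve.

For $j>\nu$ we have $\|\Phi_j\|\le\Lambda e^\nu\nu^{-j}$. The omitted tail therefore has norm at most $\Lambda e^{-r}$ when $|\zeta|\le R^4$. For $t\in[0,T]$ we have $|\chi(t)|\le R^4$, and the polynomial $\Phi(\chi(t))$ vanishes at $x_-(t)$. By (S.1),
$$|\widetilde g(\widetilde x(t),x_-(t))|\le e^{-r}.$$
By (S.4) and the Lipschitz property, both $\operatorname{Re}\widetilde g$ and $\operatorname{Im}\widetilde g$ have modulus at most $2e^{-r}\le N^{-1}$ at $x(t)$.

Finally, $F(\zeta_0,u_*)=(PQ)(0,u_*)$. By (S.12), $|F(\zeta_0,u_*)|/(C'\Lambda)\ge e^{-m_1}$ for an integer $m_1\asymp p\log^3R$. Expansion in products of Legendre polynomials shows that every polynomial $P_1$ of degree at most $m_1$ satisfies $|P_1(\zeta_0,u_*)|\le e^{Cm_1}\|P_1\|_1$. Applying this to the Taylor polynomial of $F/(C'\Lambda)$ and using (S.1), we obtain
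$$e^{-m_1}\le e^{Cm_1}\big(\|\widetilde g\|_1+m_1^{-m_1/2}\big).$$
Since $m_1\to\infty$, it follows that $\|\widetilde g\|_1\ge e^{-Cm_1}$. As $m_1\le CR^{1/(d-1)}\log^4R$, one of $\operatorname{Re}\widetilde g$ and $\operatorname{Im}\widetilde g$ is the required function. ∎

### S3. Proof of Theorem 2

We work on the event (S.2). None of the events below depends on $g$. Fix $g\in\mathbb B$ and put $\phi=g\circ x$ and $\delta=\|g\|_N+N^{-1}$. Since $|g|\le1$, we may assume $N^\gamma\delta\le1$.

**Step 1: from the observations to the window.** Fix an integer $\nu>\max(1,1/\gamma)$. The chain rule and (S.2) give $|\phi^{(\nu)}|\le C_\nu R^{4\nu}$ on $[0,T]$. On any subinterval $I$ of length $\tau=N^{-1/\nu}$, the function $\phi$ is therefore within $C_\nu R^{4\nu}/N$ of a polynomial of degree less than $\nu$.

The interval $I$ contains at least $N\tau/(2T)$ equispaced observation times, and this number tends to infinity. By equivalence of norms in a fixed dimension, the supremum of the polynomial on $I$ is at most $C_\nu$ times its root mean square at those times. Using (2.2), we obtain
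$$\sup_{[0,T]}|\phi|\le C_\nu\big\{(T/\tau)^{1/2}\|g\|_N+R^{4\nu}/N\big\}\le N^{\gamma/2}\delta\le N^{-\gamma/2}.\tag{S.15}$$

**Step 2: continuation beyond the window.** Fix $0<c_1\le1$ with $32c_1^2\max_kw_k\le1/8$. We claim that $|\phi|\le\epsilon$ on $[0,c_1R/8]$, where
$$\epsilon=\begin{cases}N^{\gamma/2}\delta,&T>\ell^{3/2},\\ e^{-\sqrt L},&T\le\ell^{3/2}.\end{cases}\tag{S.16}$$
In the first case $T\ge R/2$, and (S.15) suffices.

In the second case $R\le2\ell^{3/2}$. Put $H_1=c_1\sqrt\ell$. On $\{|z|\le R,\ |y|\le4H_1\}$,
$$\log|\phi(z)|\le|x(z)|^2\le dR^6e^{\ell/8}\le L^{1/4}.$$
Thus $\psi=e^{-L^{1/4}}\phi$ has modulus at most one there. Let $M_j$ be the maximum of $|\psi|$ on $|z-jH_1|\le H_1$.

Apply Hadamard's three circles theorem, with radii $1,6H_1,12H_1$, to $\zeta\mapsto\psi\{\frac12+\frac14(\zeta+\zeta^{-1})\}$. The inner circle maps onto $[0,1]$, and the middle one maps onto an ellipse enclosing $|z|\le H_1$. By (S.15),
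$$\log M_0\le-\frac{\gamma L\log2}{2\log(12H_1)}.$$
For $j\le\ell/4$, the same theorem with radii $H_1,2H_1,4H_1$ about $jH_1$ gives $M_{j+1}\le M_j^{1/2}$. In this range $2^{-j}\ge L^{-1/4}$, so $\log M_j\le-2\sqrt L$. These discs cover $[0,H_1\ell/4]\supset[0,c_1R/8]$, which proves the claim.

**Step 3: the curve fills the cube.** Divide $\mathcal U$ into $q^d$ equal subcubes, where
$$q=\lfloor c_2(R/\log^2R)^{1/(d-1)}\rfloor.$$
We show that, for small $c_2$, the set $x([0,c_1R/8])$ meets every subcube with probability tending to one.

Let $u$ be the center of a subcube and $h$ one sixth of its side. Put $Z=\int_0^1\mathbf 1\{|x(t)-u|\le h\}\,dt$, so that $\mathrm EZ\ge ch^d$. For $|t-t'|\le1$, the coordinates of $x(t)$ given $x(t')$ are independent with standard deviations at least $c|t-t'|$. Since $d\ge2$,
$$\mathrm EZ^2\le Ch^d\int_0^1\min\{1,(h/t)^d\}\,dt\le Ch^{d+1}.$$
Hence $\mathrm P(Z>0)\ge(\mathrm EZ)^2/\mathrm EZ^2\ge ch^{d-1}$.

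Represent $x_k(t)$ as a constant multiple of $\int e^{-w_k(t-s)^2}dW_k(s)$, with independent Brownian motions $W_k$. Choose at least $cR/\log R$ unit intervals $I_j\subset[0,c_1R/8]$ whose $\log R$-neighborhoods are disjoint. Restricting the integrals to the $j$th neighborhood defines independent processes $x^{[j]}$. The one-dimensional Sobolev inequality and the Gaussian tails of the kernel give
$$\mathrm E\sup_{I_j}|x-x^{[j]}|^2\le Ce^{-c\log^2R}.$$
Outside an event of probability $e^{-c\log^2R}$, all these suprema are at most $h$.

By stationarity, each $x^{[j]}$ comes within $2h$ of $u$ on $I_j$ with probability at least $ch^{d-1}$. All of them fail with probability at most $\exp(-ch^{d-1}R/\log R)$, which is at most $R^{-3}$ when $c_2$ is small. A success puts $x$ within $3h$ of $u$, and hence in the subcube. A union bound over the $q^d\le R^2$ subcubes completes this step.

**Step 4: a sampling inequality.** We use Lemma 1 of Madych and Nelson (1992). It provides a constant $\Gamma$, depending only on $d$, with the following property. If $q\ge\Gamma(m+1)$ and $\mathcal Y\subset\mathcal U$ meets each of the $q^d$ subcubes, then every polynomial $P$ of degree at most $m$ satisfies
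$$\sup_{\mathcal U}|P|\le e^{2d\Gamma(m+1)}\sup_{\mathcal Y}|P|.$$
Apply this to the Taylor polynomial of $e^{|u|^2/2}g(u)$. By (S.1) and Steps 2 and 3,
$$\sup_{\mathcal U}|g|\le e^{Cm}(\epsilon+m^{-m/2}),\qquad m=\lfloor\min\{q/(2\Gamma),\,4L/\ell\}\rfloor.$$
Considering the two possible values of $m$ gives
$$e^{Cm}m^{-m/2}\le\exp\{-cR^{1/(d-1)}/\log R\}+N^{-1}.$$
In the first case of (S.16), $e^{Cm}\epsilon\le N^{3\gamma/4}\delta$, because $m=o(L)$. In the second, $m\le R\le2\ell^{3/2}$ and so $e^{Cm}\epsilon\le e^{-R}$. Adding these bounds and decreasing $c$ proves the theorem. ∎

### S4. Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* Given $x$, the posterior is Gaussian. By the Woodbury identity, its covariance is the reproducing kernel of $\mathbb H$ under the norm
$$\|g\|_+^2=\|g\|_{\mathbb H}^2+N\sigma^{-2}\|g\|_N^2.$$
For a finite signed measure $\mu$ on $\mathcal U$, the posterior standard deviation of $\int f\,d\mu$ is therefore
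$$\sup\Big\{\int g\,d\mu:\ \|g\|_+\le1\Big\}.\tag{S.17}$$

Let $V_N(u)$ be the posterior variance of $f(u)$. If $\|g\|_+\le1$, then $g\in\mathbb B$ and $\|g\|_N\le\sigma N^{-1/2}$. Apply Theorem 2 with $\gamma/2$, and take the constant in $\overline\epsilon_N$ to be half the constant there. By (S.17), $\sup_{\mathcal U}V_N^{1/2}=o(\overline\epsilon_N)$.

Write the posterior mean as $\widehat f(u)=\sum_ia_i(u)Y_i$. Computing its mean squared error under the prior gives
$$V_N(u)=\Big\|\mathcal K(\cdot,u)-\sum_ia_i(u)\mathcal K(\cdot,x(t_i))\Big\|_{\mathbb H}^2+\sigma^2\sum_ia_i(u)^2.$$
For $f^*\in\mathbb B$, the first term bounds the squared bias of $\widehat f(u)$ and the second is its variance. Its mean squared error is thus at most $V_N(u)$, both for $f^*\in\mathbb B$ and for $f^*\sim\Pi$. Integration over $\mathcal U$ gives the upper bound in (i). The expected posterior mean of $\|f-f^*\|_1$ is at most $2\int_{\mathcal U}V_N^{1/2}$, so Markov's inequality gives (ii).

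For the lower bounds, let $g$ be the function of Theorem 1 or $N^{-1/2}e^{-|u|^2/2}$, whichever has the larger norm $\|\cdot\|_1$. Then $g\in\mathbb B$ and $\|g\|_N\le N^{-1/2}$. Taking the constant in $\underline\epsilon_N$ to be twice that of Theorem 1 gives $\underline\epsilon_N=o(\|g\|_1)$.

The laws of $Y$ given $x$ under the links $0$ and $g$ have Kullback–Leibler divergence at most $1/(2\sigma^2)$. Le Cam's two-point bound gives $\mathcal M_N\ge c\|g\|_1$, which completes (i).

By (S.17), the Gaussian variable $\int_{\mathcal U}f\operatorname{sign}(g)$ has posterior standard deviation at least $\|g\|_1(1+\sigma^{-2})^{-1/2}$. On any $L^1$ ball of radius $\underline\epsilon_N$, this variable stays in an interval of length $2\underline\epsilon_N$. The ball thus has posterior mass at most $C\underline\epsilon_N/\|g\|_1\to0$, which proves (iii). ∎

*Proof of Corollary 1.* Substitute the stated values of $T$ in Theorem 3(i), and use that $\gamma$ is arbitrary. ∎

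*Proof of Corollary 2.* We may assume $\kappa\le1/2$. Let $e_N$ be the root mean squared error of the scores. Compare the residual sums of squares of $\widetilde f$ and $f^*$, and use the Lipschitz property to replace $\widehat x(t_i)$ by $x(t_i)$. This gives
$$\|\widetilde f-f^*\|_N^2\le C\Big\{e_N^2+e_N\Big(\frac1N\sum_i\varepsilon_i^2\Big)^{1/2}+\Big\|\frac1N\sum_i\varepsilon_i\mathcal K(\cdot,x(t_i))\Big\|_{\mathbb H}\Big\}.$$
The last norm has second moment $\sigma^2/N$, so the right side is $O_p(N^{-\kappa})$. Apply Theorem 2 to $(\widetilde f-f^*)/2$ with $\gamma=\kappa/4$. For fixed $T$, the resulting term $O_p(N^{-\kappa/4})$ is negligible compared with the exponential term. ∎

## References

Bombieri, E. and Vaaler, J. (1983). On Siegel's lemma. *Inventiones Mathematicae* **73**, 11–32.

Chen, Y., Li, X. and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. *Journal of the American Statistical Association* **115**, 1756–1770.

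Choi, T. and Schervish, M. J. (2007). On posterior consistency in nonparametric regression problems. *Journal of Multivariate Analysis* **98**, 1969–1987.

Coman, D. and Poletsky, E. A. (2003). Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$. *Proceedings of the American Mathematical Society* **131**, 879–887.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* **19**, 297–331.

Madych, W. R. and Nelson, S. A. (1992). Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *Journal of Approximation Theory* **70**, 94–114.

Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory* **52**, 4635–4643.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* **60**, 901–915.

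van der Vaart, A. and van Zanten, H. (2011). Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research* **12**, 2095–2119.

Vazquez, E. and Bect, J. (2009). Pointwise consistency of the kriging predictor with known mean and covariance functions. *arXiv preprint* arXiv:0912.1479.

Wang, X., Zhang, Y. and Shi, J. Q. Identification and estimation of general nonlinear structured latent factor model for functional data. Manuscript.

Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Mathematica* **98**, 111–150.

Yang, Y. and Dunson, D. B. (2016). Bayesian manifold regression. *The Annals of Statistics* **44**, 876–905.
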